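\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Min}{\operatorname{Min}}

\title{Global Extremum Seeking on Compact Manifolds\\ via a Universal Geodesic Dither}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the simplest extremum seeking loop on a compact Riemannian manifold: a geodesic dither, a multiplier and an integrator with a fixed gain. We show that a change of the dither waveform alone makes this loop a global optimizer. There is one deterministic dither, of arbitrarily small amplitude, under which the time average of every smooth positive cost converges to its global minimum, uniformly over all initial states. For a compact family of costs and a given accuracy, a finite sum of sinusoids suffices and small adversarial disturbances are tolerated. We prove that time averages cannot be replaced by limits in general. For Morse costs with minimum zero, a second dither gives convergence to a global minimizer from almost every initial state. The main step is a reversibility theorem: the loop can undo its own gradient descent without knowing the cost and without changing the sign of its gain. On compact semisimple Lie groups two dither channels suffice for the time-average results. Examples on $SO(3)$ and $SE(3)$ are included.
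\end{abstract}

\section{Introduction}

Extremum seeking optimizes a cost which can be measured but has no known formula, see \cite{krs,tan06}. In its classical form, a dither is added to the current estimate, and the measured cost is multiplied by the same dither and integrated. Taringoo, Dower, Ne\v{s}i\'c and Tan \cite{src} carried this loop to Riemannian manifolds and Lie groups by applying the dither along geodesics. For a cost with a unique local minimizer, they proved that small and fast sinusoids give local practical convergence. A Lie bracket scheme on submanifolds is analyzed in \cite{durr}.

In applications one wants the global minimum, with no prior knowledge of the cost or of a good initial state. Two obstacles arise. Small and fast dithers produce a gradient flow, which is trapped by local minima. Moreover, no continuous vector field on a compact manifold has a globally asymptotically stable equilibrium, see \cite{bhat}.

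Several ways around these obstacles are known. A large dither can smooth out local minima when the cost has a suitable shape \cite{tan09,mimmo}, although the conditions of \cite{tan09} can fail for scalar polynomials of degree six. Sampling methods find global optima by storing past measurements \cite{khong}. Ochoa and Poveda \cite{ochoa} combine geodesic dithers with hybrid switching and obtain robust global practical stability. Their design needs a known threshold between the two lowest critical values and a family of diffeomorphisms adapted to the cost. For the classical loop, the effect of the waveform on speed, accuracy and domain of attraction is studied in \cite{tan08}.

The closest work is that of Abdelgalil, Krstic and Poveda \cite{akp}. They drive a Lie bracket scheme on a compact manifold by an approximation of Brownian motion. For a given cost and suitable tuning, the law of the state is eventually close to a Gibbs measure concentrated near the global minimizers. Random perturbations also serve for annealing in \cite{maryak} and for sampling in \cite{scheinker}, and discrete-time annealing is derandomized in \cite{gerber}. The guarantee in \cite{akp} is probabilistic. It does not control all trajectories under one realization of the dither, nor disturbances chosen with knowledge of that realization.

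In this paper we keep the loop of \cite{src} and change only the dither. No state, switching logic or randomness is added. Our main result (Theorem \ref{main}) gives a single waveform such that
\[
\lim_{T\to\infty}\ \sup_{x(0)\in M}\ \frac1T\int_0^T J(x(t))\,dt=\min_M J
\qquad\text{for every smooth } J:M\to\R_{>0}.
\]
Nothing is assumed about the critical points of $J$, and nothing is tuned to $J$. Theorem \ref{periodic} is a periodic and robust version. Proposition \ref{sharp} shows that the time average is needed. Under the normalization $\min J=0$ of \cite{src}, Theorem \ref{zero} gives convergence of almost every trajectory to a global minimizer for all Morse costs. These are existence results. The waveforms may be extremely slow, and we claim no convergence rate.

The proofs rest on the reversibility of the loop (Theorem \ref{rev}). Reversibility allows the loop to run through all sample paths of a discretized annealing process, returning to its starting point after each one. An expectation over sample paths thereby becomes a time average along every trajectory. The enlargement of a control system by convexity, closure and conjugation is the Lie saturation technique of Jurdjevic and Kupka, see \cite{jur}. We apply it to all costs at once, as in ensemble control \cite{abs}. Trajectories which go out and come back are the basis of Coron's return method \cite{coron}, and the use of a Poisson equation to estimate time averages follows \cite{mst}.

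Section \ref{s2} collects the background material. Section \ref{s3} states the results on Riemannian manifolds, and Section \ref{s4} specializes them to Lie groups. Sections \ref{s5} and \ref{s6} treat examples on $SO(3)$ and $SE(3)$. The longer proofs are in the appendices.

\section{Preliminaries}\label{s2}

This section fixes the notation and states the classical results used below. Table \ref{tab} lists the main symbols.

\begin{table}[ht]
\centering
\caption{Notation}\label{tab}
\begin{tabular}{ll}
\hline
Symbol & Meaning\\
\hline
$d$, $\vol$ & Riemannian distance and volume, with $\vol(M)=1$\\
$\exp_x$ & Riemannian exponential map at $x$\\
$V\varphi$ & derivative of the function $\varphi$ along the vector field $V$\\
$\Phi_V^t$ & flow of $V$\\
$C^r$, $C^r_+$ & $C^r$ functions and positive $C^r$ functions on $M$, where $r\doteq2n+3$\\
$H^s$ & $L^2$ Sobolev space of order $s$ on $M$\\
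$\nu(\varphi)$ & integral of $\varphi$ with respect to the measure $\nu$\\
$\Min(J)$ & set of local minimizers of $J$\\
\hline
\end{tabular}
\end{table}

\subsection{Flows on Riemannian manifolds}

Throughout, $M$ is a smooth compact connected Riemannian manifold of dimension $n\ge1$ without boundary. The next two lemmas are Gronwall's inequality and first-order averaging, see \cite{agra,sand}.

\begin{lemma}\label{gron}
Let $V(x,t)$ be a bounded vector field, piecewise continuous in $t$ and $C^1$ in $x$, with $\|\nabla V\|\le L$. If $\dot y=V(y,t)$ and $x(\cdot)$ is absolutely continuous, then for $t\ge0$
\[
d(x(t),y(t))\le e^{Lt}\Big(d(x(0),y(0))+\int_0^t\|\dot x(s)-V(x(s),s)\|\,ds\Big).
\]
\end{lemma}

\begin{lemma}\label{avg}
Consider the system which follows the vector fields $V_1,\dots,V_k$ cyclically, each for a time $\tau$. As $\tau\to0$, its solutions converge to those of $(V_1+\dots+V_k)/k$. The convergence is uniform over initial states, bounded time intervals and $C^1$-bounded sets of vector fields.
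\end{lemma}

\begin{definition}
A smooth vector field $X$ is \emph{balanced} if, for every continuous $\varphi:M\to\R$ and every $x\in M$, the averages $\frac1T\int_0^T\varphi(\Phi_X^t(x))\,dt$ converge to the same limit as $T\to+\infty$ and as $T\to-\infty$.
\end{definition}

A vector field whose orbits are all periodic or stationary is balanced. So is a Killing field, since its flow is equidistributed, in both time directions, in a torus of isometries.

\subsection{Measures and function spaces}

The Wasserstein distance between probability measures on $M$ is
\[
W(\nu,\mu)\doteq\sup\{\nu(\varphi)-\mu(\varphi):\ \varphi\text{ is 1-Lipschitz}\}.
\]
The \emph{occupation measure} of a curve $x(\cdot)$ on an interval $I$ is $|I|^{-1}\int_I\delta_{x(t)}\,dt$.

\begin{lemma}[Mazur, see \cite{rudin}, Theorem 3.13]\label{mazur}
If a uniformly bounded sequence of continuous functions on a compact metric space converges pointwise to zero, then it has finite convex combinations of arbitrarily small supremum norm.
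\end{lemma}

Indeed, such a sequence converges weakly to zero by dominated convergence. Vector fields are \emph{bracket generating} if they and their iterated Lie brackets span every tangent space.

\begin{theorem}[Chow--Rashevskii, see \cite{agra}; H\"ormander \cite{hor}]\label{hor}
Let $X_1,\dots,X_m$ be smooth and bracket generating, and put $\Delta_X\doteq\sum_iX_i^2$. Then any two points of $M$ are joined by a composition of flows of the $X_i$. Moreover, there is $\sigma>0$ such that, for every $s\in\R$, each distribution $u$ with $u-\Delta_Xu\in H^s$ belongs to $H^{s+\sigma}$.
\end{theorem}

\subsection{Lie groups}\label{lie}

A compact connected Lie group $G$ with Lie algebra $\mathfrak g$ carries a bi-invariant metric. For this metric $\exp_g(g\xi)=g\exp(\xi)$, $\xi\in\mathfrak g$. The flow of the left invariant field $g\mapsto g\xi$ consists of right translations, which are isometries. Hence left invariant fields are balanced and divergence free.

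\section{Global Optimization on Manifolds and Extremum Seeking}\label{s3}

We begin with $M=S^1$, where the classical loop is $\dot x=-J(x+v(t))\,v(t)$. The constant dither $v=\mp a$ gives
\[
\dot x=\pm aJ(x)-a^2J'(x)+O(a^3).
\]
A fast dither of mean zero removes the first term and leaves the descent field $Z=-J'\partial_x$. A slow dither moves the state along $Y=J\partial_x$, in either direction.

The two motions can be combined. Take $J(x)=2+\cos x$ and the coordinate $s=\int_0^x dy/J(y)$. Then $Y=\partial_s$ and $Z=3^{-1/2}\sin(\sqrt3\,s)\,\partial_s$. Following $Y$ for the time $\pi/\sqrt3$, descending, and following $Y$ back therefore amounts to gradient \emph{ascent}. Here the time $\pi/\sqrt3$ was computed from the cost. We will obtain the same effect for unknown costs on any $M$.

Fix smooth vector fields $X_1,\dots,X_m$ on $M$ and write $X(x)v\doteq\sum_iv_iX_i(x)$ for $v\in\R^m$. A \emph{dither} is a signal $v(t)\in\R^m$. The cost is measured at $\exp_x(X(x)v(t))$, and the extremum seeking system is
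\begin{equation}\label{loop}
\dot x=f_J(x,v(t)),\qquad f_J(x,v)\doteq-J\big(\exp_x(X(x)v)\big)\,X(x)v .
\end{equation}
This is the system of \cite{src}, where $v_i(t)=a_i\sin(\omega_it)$ and the $X_i$ are local coordinate fields or left invariant fields. A constant positive gain can be absorbed into $J$. The fields $X_i$ belong to the controller, and we choose them as follows.

\begin{assumption}\label{as}
The fields $X_1,\dots,X_m$ are bracket generating, divergence free and balanced.
\end{assumption}

\begin{lemma}\label{exist}
Every $M$ carries a finite family of vector fields which satisfies Assumption \ref{as} and spans every tangent space.
\end{lemma}

\begin{proof}
For $n=1$ take a unit field. Let $n\ge2$ and $p\in M$. There is a chart $y$ centered at $p$ in which $\vol$ is Lebesgue measure: in any chart, replace the first coordinate by the integral of the volume density with respect to it. For $i\ne j$ and small $\rho>0$, put $c=\rho e_j$ and consider
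\[
\chi(|y-c|)\,\big((y_j-c_j)\partial_i-(y_i-c_i)\partial_j\big),
\]
where $\chi$ is smooth, equals $1$ on $[0,2\rho]$ and vanishes on $[3\rho,\infty)$. Extended by zero, this field is divergence free, and its orbits are periodic or stationary. Its value at $p$ is $-\rho\,\partial_i$. Such fields span the tangent spaces near $p$, and compactness gives a finite family.
\end{proof}

The two motions of the scalar case become
\[
Y_i\doteq JX_i,\qquad Z_i\doteq-(X_iJ)X_i,\qquad Z\doteq\sum_{i=1}^mZ_i .
\]
These fields depend on $J$, although the notation does not show it.

\begin{definition}
A \emph{pulse} is a smooth dither $v:[0,T]\to\R^m$ which vanishes near $0$ and $T$. We denote by $\Psi^v_J(t,x)$ the solution of (\ref{loop}) from $x$ at time $0$. Let $K\subset C^r$ be compact. A continuous map $K\times M\ni(J,x)\mapsto F_J(x)\in M$ is \emph{realizable on $K$} if for every $\eta>0$ there is a pulse with $|v|\le\eta$ and
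\[
d\big(\Psi^v_J(T,x),F_J(x)\big)\le\eta\qquad\text{for all }J\in K,\ x\in M.
\]
A \emph{word} is a finite composition of maps $\Phi_{Y_i}^s$ and $\Phi_{Z_i}^s$, in which the indices $i$ and the times $s\in\R$ do not depend on $J$.
\end{definition}

Uniform limits of realizable maps are realizable. So are compositions, by concatenation of pulses and uniform continuity on $K\times M$. The next lemma describes the motions which the loop can follow directly.

\begin{lemma}\label{track}
Let $K\subset C^r$ be compact, let $V$ be one of the fields $\pm Y_i$, $Z_i$, $Z$, and let $s,\eta>0$. There is a pulse $v:[0,T]\to\R^m$ with $|v|\le\eta$ such that
\[
d\big(\Psi^v_J(t,x),\Phi_V^{st/T}(x)\big)\le\eta\qquad\text{for all }t\in[0,T],\ J\in K,\ x\in M.
\]
\end{lemma}

\begin{proof}
See Appendix \ref{A}.
\end{proof}

The ascent fields $-Z_i$ are absent from Lemma \ref{track}. Their flows can nevertheless be realized if the state is allowed to make long detours.

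\begin{theorem}[Reversibility]\label{rev}
Let $X_1,\dots,X_m$ be balanced and let $K\subset C^r_+$ be compact. Then $\Phi_{Z_i}^{-t}$ is realizable on $K$ for every $i$ and $t>0$. Consequently, every word is realizable on $K$.
\end{theorem}

\begin{proof}
See Appendix \ref{B}.
\end{proof}

For $J\in C^r_+$ and $\beta\in\R$, define the Gibbs probability measure
\[
\mu_{J,\beta}\doteq c_{J,\beta}\,J^{-1}e^{\beta/J}\vol ,
\]
where $c_{J,\beta}$ is a normalizing constant. As $\beta\to+\infty$ it concentrates on the global minimizers of $J$. It can be approximated by one finite list of words, whatever the starting point.

\begin{lemma}\label{list}
Let Assumption \ref{as} hold, let $K\subset C^r_+$ be compact, and let $\beta\in\R$, $\eps>0$. There are words $F^1,\dots,F^N$ and weights $\lambda_l>0$ with sum $1$ such that
\[
W\Big(\sum_{l=1}^N\lambda_l\,\delta_{F^l_J(x)},\ \mu_{J,\beta}\Big)\le\eps\qquad\text{for all }J\in K,\ x\in M.
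\]
\end{lemma}

\begin{proof}
See Appendix \ref{C}.
\end{proof}

By Theorem \ref{rev}, the loop can visit the points $F^1_J(x),\dots,F^N_J(x)$ in turn, up to a small error, and pause at each of them. This leads to our main result.

\begin{theorem}\label{main}
Let Assumption \ref{as} hold and let $a>0$.
\begin{enumerate}
\item[(i)] There is a smooth dither $v:\R_{\ge0}\to\R^m$ with $|v|\le a$ and $v(t)\to0$ such that, for every smooth $J:M\to\R_{>0}$, the solutions of (\ref{loop}) satisfy
\begin{equation}\label{opt}
\lim_{T\to\infty}\ \sup_{x(0)\in M}\ \frac1T\int_0^TJ(x(t))\,dt=\min_MJ .
\end{equation}
\item[(ii)] For each $\beta\in\R$ there is a smooth dither with $|v|\le a$ and $v(t)\to0$ such that, for every smooth $J>0$, the occupation measure of $x(\cdot)$ on $[0,T]$ converges in $W$ to $\mu_{J,\beta}$, uniformly in $x(0)$.
\end{enumerate}
\end{theorem}

For a fixed accuracy the dither can be periodic, and the result is then robust.

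\begin{theorem}\label{periodic}
Let Assumption \ref{as} hold, let $K\subset C^r_+$ be compact, and let $a,\eps>0$. There are $\delta,T_0>0$ and a dither
\[
v_i(t)=\sum_{k=1}^{N}a_{ik}\sin(k\omega t+\phi_{ik}),\qquad |v|\le a,
\]
with the following property. If $J\in K$, $I$ is an interval of length $T\ge T_0$, and $x:I\to M$ is absolutely continuous with
\begin{equation}\label{dist}
\frac1T\int_I\|\dot x(t)-f_J(x(t),v(t))\|\,dt\le\delta ,
\end{equation}
then $\frac1T\int_IJ(x(t))\,dt\le\min_MJ+\eps$. Given $\beta\in\R$, one may instead choose $v,\delta,T_0$ so that the occupation measure of every such curve is within $\eps$ of $\mu_{J,\beta}$ in $W$.
\end{theorem}

\begin{proof}[Proof of Theorems \ref{main} and \ref{periodic}]
See Appendix \ref{D}.
\end{proof}

\begin{remark}
By (\ref{opt}) and Markov's inequality, the fraction of time spent outside any neighborhood of the set of global minimizers tends to zero, uniformly in $x(0)$. Since $v(t)\to0$, the same holds for the point at which the cost is measured. Positivity is obtained by feeding $J+1$ to the loop if $J\ge0$, and $e^J$ in general. This does not change the minimizers.
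\end{remark}

\begin{remark}
Condition (\ref{dist}) covers actuator and measurement errors, which may depend on the state and on the whole dither. It also covers a drifting cost $J_t\in K$ with $\|J_t-J_s\|_\infty\le\kappa|t-s|$. For small $\kappa$, freezing the cost on a window of length $T_0$ produces a disturbance which satisfies (\ref{dist}). The mean of $J_t(x(t))-\min J_t$ on every such window is then at most $\eps+2\kappa T_0$, even if the global minimizer jumps.
\end{remark}

\begin{remark}
Theorem \ref{periodic} implies a guarantee in distribution of the type obtained in \cite{akp}. Switch the dither on after a delay which is uniformly distributed in $[0,T_0]$. For $t\ge T_0$, the law of $x(t)$ is the occupation measure of the undelayed solution on $[t-T_0,t]$. It is therefore within $\eps$ of $\mu_{J,\beta}$.
\end{remark}

The next proposition explains why (\ref{opt}) involves a time average.

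\begin{proposition}\label{sharp}
Let $v$ be any continuous dither with $v(t)\to0$.
\begin{enumerate}
\item[(i)] There are a smooth cost $J>0$ and a set of initial states of positive volume from which $J(x(t))$ does not converge to $\min J$.
\item[(ii)] If (\ref{opt}) holds for all smooth $J>0$, then every trajectory of every such cost enters every nonempty open set at arbitrarily large times.
\end{enumerate}
\end{proposition}

\begin{proof}
Given $J$ and an open ball $B$, choose a smooth $\tilde J>0$ with $\min\tilde J<\min J$ which agrees with $J$ outside the concentric ball of half the radius. Suppose that a trajectory for $J$ avoids $B$ for $t\ge T$. Since $v(t)\to0$, we may take $T$ so large that all later measurements are made where $\tilde J=J$. For $t\ge T$ this trajectory also solves the loop for $\tilde J$, and $\tilde J(x(t))\ge\min J>\min\tilde J$. It extends backward to a trajectory for $\tilde J$ on $\R_{\ge0}$. This proves (ii).

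For (i), take $J$ with a unique global minimizer, and take $B$ with closure not containing it. If $J$ does not have the required property, almost every trajectory converges to the minimizer. Then the trajectories from a set of positive volume avoid $B$ after a common time $T$. The flows for $J$ and $\tilde J$ are diffeomorphisms, so the corresponding initial states for $\tilde J$ also have positive volume.
\end{proof}

This obstruction comes from the unknown value of the minimum. It disappears under the normalization of \cite{src}, where the minimum is zero. Recall that a function is \emph{Morse} if all its critical points are nondegenerate.

\begin{theorem}\label{zero}
Let $X_1,\dots,X_m$ be any smooth vector fields which span every tangent space, and let $a>0$. There is a smooth dither with $|v|\le a$ and $v(t)\to0$ such that, for every smooth Morse function $J$ with $\min J=0$ and almost every $x(0)\in M$, the solution of (\ref{loop}) converges to a global minimizer of $J$.
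\end{theorem}

\begin{proof}
See Appendix \ref{E}.
\end{proof}

\section{Global extremum seeking on Lie groups}\label{s4}

Let $G$ be a compact connected Lie group and let $\xi_1,\dots,\xi_m\in\mathfrak g$. With $X_i(g)=g\xi_i$, system (\ref{loop}) becomes
\begin{equation}\label{gloop}
\dot g=-J\big(g\exp\xi(t)\big)\,g\,\xi(t),\qquad \xi(t)\doteq\sum_{i=1}^mv_i(t)\,\xi_i .
\end{equation}
The body velocity $g^{-1}\dot g$ is a fixed signal multiplied by the measured cost. The controller therefore needs no measurement of $g$.

\begin{theorem}\label{group}
If $\xi_1,\dots,\xi_m$ generate $\mathfrak g$ as a Lie algebra, then Theorems \ref{main} and \ref{periodic} hold for (\ref{gloop}). If $G$ is semisimple, one can take $m=2$. If the $\xi_i$ span $\mathfrak g$, then Theorem \ref{zero} holds as well.
\end{theorem}

\begin{proof}
The fields $X_i$ are bracket generating. By Section \ref{lie} they are balanced and divergence free, so Assumption \ref{as} holds. A semisimple Lie algebra is generated by two elements, see \cite{kur}. If the $\xi_i$ span $\mathfrak g$, the $X_i$ span every tangent space.
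\end{proof}

\section{Example on $SO(3)$}\label{s5}

Let $u(g)=3-\operatorname{tr}g=2-2\cos\vartheta$, where $\vartheta\in[0,\pi]$ is the rotation angle of $g$. This is the cost used in \cite{src}. Consider instead
\[
J(g)=1+u(g)\,(5-u(g)).
\]
Its global minimum is $J(I)=1$. The rotations by $\pi$ are local minimizers with $J=5$, and the gradient flow converges to them whenever $\vartheta>\vartheta_0\doteq\arccos(-1/4)$. Under Haar measure $\vartheta$ has density $(1-\cos\vartheta)/\pi$. The gradient flow thus fails from a fraction $(\pi-\vartheta_0+\sin\vartheta_0)/\pi\approx0.73$ of the initial attitudes.

Now let $\xi_1,\xi_2$ generate rotations about two orthogonal body axes. Their bracket generates rotations about the third axis. By Theorem \ref{group}, there is a dither in these two channels under which the average cost tends to $1$ from every initial attitude. The third axis is never actuated, and the same dither serves every other smooth positive cost on $SO(3)$.

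\section{Example on $SE(3)$}\label{s6}

The group $SE(3)$ is not compact, but the results apply to a bounded workspace. Let $J(R,p)>0$ be a smooth cost of the attitude $R$ and the position $p$, which is to be minimized over $p\in[-b,b]^3$. On the compact group $SO(3)\times\mathbb T^3$ define
\[
\hat J(R,\theta)=J\big(R,(b\sin\theta_1,b\sin\theta_2,b\sin\theta_3)\big).
\]
This smooth cost has the same minimum. Let $\xi_1,\xi_2,\xi_3$ be the standard basis of $so(3)$. The brackets of the three elements $(\xi_i,e_i)$ span $so(3)\oplus0$, so these elements generate $so(3)\oplus\R^3$. By Theorem \ref{group}, three dither channels achieve the global minimum over the workspace in time average, from every initial pose in it. All measurements are taken inside the workspace.

\section{Conclusion}

We have shown that the restriction of the geodesic extremum seeking loop to local optimization comes from the choice of dither. With a suitable small deterministic waveform, the same loop attains the global minimum in time average for every smooth positive cost and every initial state. With another waveform it converges to a global minimizer from almost every state, for every Morse cost with minimum zero. It remains open how fast such waveforms can be, and whether balanced fields are needed in Theorem \ref{main}.

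\appendix

\section{Proof of Lemma \ref{track}}\label{A}

Taylor's formula along geodesics gives
\[
f_J(\cdot,\mp\alpha e_i)=\pm\alpha Y_i+\alpha^2Z_i+O(\alpha^3)\qquad(\alpha\to0),
\]
uniformly on $K\times M$. For $V=\pm Y_i$, apply the constant input $\mp\alpha e_i$ for the time $T=s/\alpha$. In the time scale $\alpha t$ the vector field is $V+O(\alpha)$. By Lemma \ref{gron}, the error is at most $\eta/2$ for small $\alpha\le\eta$.

The mean of the two fields $f_J(\cdot,\pm\alpha e_i)$ is $\alpha^2(Z_i+O(\alpha))$, and the mean of all $2m$ such fields is $\alpha^2(Z+O(\alpha))/m$. For $V=Z_i$ put $T=s/\alpha^2$, and for $V=Z$ put $T=ms/\alpha^2$. By Lemma \ref{gron} we can fix $\alpha\le\eta$ so that the flow of the mean field stays within $\eta/4$ of $\Phi_V^{st/T}$ on $[0,T]$. By Lemma \ref{avg}, sufficiently fast switching between the corresponding constant inputs adds an error of at most $\eta/4$.

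Finally, multiply the piecewise constant input by a smooth cutoff which vanishes near its jumps and near $0$ and $T$. If the cutoff differs from $1$ on a set of sufficiently small measure, Lemma \ref{gron} bounds the additional error by $\eta/2$. \qed

\section{Proof of Theorem \ref{rev}}\label{B}

Fix $i$. In this appendix we write $X,Y,Z$ for $X_i,Y_i,Z_i$, and we put $h\doteq1/J$. Since $Yh=-(XJ)/J$, we have
\begin{equation}\label{key}
Z=(Yh)\,Y .
\end{equation}

\emph{Step 1: conjugates of $Z$.} The flow of $Y$ preserves $Y$. By (\ref{key}), the pullback of $Z$ under $\Phi_Y^s$ is
\begin{equation}\label{conj}
Z^s=\Big(\frac{d}{ds}\,h\circ\Phi_Y^s\Big)Y .
\end{equation}
Its flow is $\Phi_Y^{-s}\circ\Phi_Z^t\circ\Phi_Y^s$. By Lemma \ref{track}, this flow is realizable for all $s\in\R$ and $t\ge0$. By Lemma \ref{avg}, $\Phi_V^t$ is then realizable for $t\ge0$ whenever
\begin{equation}\label{cone}
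V=\sum_{l=1}^kc_lZ^{s_l},\qquad c_l\ge0,
\end{equation}
with $c_l$ and $s_l$ independent of $J$. We will approximate $-Z$ by such fields, uniformly on $K\times M$.

\emph{Step 2: forward and backward averages agree.} For $k=1,2,\dots$ define
\[
D_k(J,x)\doteq\frac1k\int_0^k\big(h(\Phi_Y^s(x))-h(\Phi_Y^{-s}(x))\big)\,ds .
\]
These functions are continuous and uniformly bounded on $K\times M$. Fix $(J,x)$. We have $\Phi_Y^s(x)=\Phi_X^{\tau(s)}(x)$, where $ds=h\,d\tau$, and $\tau(s)\to\pm\infty$ as $s\to\pm\infty$ because $\min J>0$. For $S\ne0$,
\[
\frac1S\int_0^Sh(\Phi_Y^s(x))\,ds=
\frac{\int_0^{\tau(S)}h^2(\Phi_X^\tau(x))\,d\tau}{\int_0^{\tau(S)}h(\Phi_X^\tau(x))\,d\tau}.
\]
Since $X$ is balanced, the right side has the same limit as $S\to+\infty$ and as $S\to-\infty$. Hence $D_k\to0$ pointwise. Given $\delta\in(0,1)$, Lemma \ref{mazur} provides a finite convex combination $D=\sum_k\lambda_kD_k$ with $|D|\le\delta^2$ on $K\times M$.

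\emph{Step 3: approximation of $-Z$.} Put $w(s)\doteq\sum_k\lambda_k\max\{1-|s|/k,0\}$. This function is nonnegative and compactly supported, and $1-|s|\le w(s)\le1$. Integration by parts in (\ref{conj}) gives $\int_\R w(s)Z^s\,ds=DY$. Removing the interval $[0,\delta]$ from this integral, we obtain
\[
\frac1\delta\int_{\R\setminus[0,\delta]}w(s)Z^s\,ds
=\frac D\delta\,Y-\frac1\delta\int_0^\delta w(s)Z^s\,ds=-Z+O(\delta).
\]
Here we used $\|Z^s-Z\|\le C|s|$. The constant in $O(\delta)$ depends on $K$ and $X$, but not on $w$.

The integrand on the left is jointly continuous in $(s,J,x)$ and has compact support in $s$. Its Riemann sums therefore converge uniformly on $K\times M$, and they have the form (\ref{cone}). We obtain a field $V$ of that form with $\|V+Z\|=O(\delta)$. Apply Lemma \ref{gron} with $-Z$ as the reference field, so that no bound on the derivatives of $V$ is needed. It shows that $\Phi_V^t\to\Phi_Z^{-t}$ uniformly on $K\times M$ as $\delta\to0$. Thus $\Phi_Z^{-t}$ is realizable. The other factors of a word are realizable by Lemma \ref{track}. \qed

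\section{Proof of Lemma \ref{list}}\label{C}

Fix $\beta$ and put $\theta\doteq\log J+\beta/J$. A direct computation gives
\[
L_J\doteq\sum_i\big(Y_i^2+\beta Z_i\big)=J^2A,\qquad
A\psi\doteq\Delta_X\psi+\sum_i(X_i\theta)X_i\psi=e^{-\theta}\sum_iX_i(e^\theta X_i\psi).
\]
We first solve the Poisson equation for $L_J$. The coefficients have only finite smoothness, so we include the argument.

\begin{lemma}\label{poisson}
For $J\in C^r_+$ and smooth $\varphi$, there is $\psi\in C^3(M)$ with $L_J\psi=\varphi-\mu_{J,\beta}(\varphi)$.
\end{lemma}

\begin{proof}
Let $q\doteq r-1=2n+2$. Then $q>n/2+3$, so $H^q\subset C^3(M)$. Each $X_i$ is skew-symmetric in $L^2$, because it is divergence free. By the Lax--Milgram theorem, $\psi-\Delta_X\psi=u$ has a solution $\psi=Ru$ which depends linearly and boundedly on $u$ in $L^2$. By Theorem \ref{hor} and the closed graph theorem, $R$ preserves smoothness and is bounded from $H^q$ to $H^{q+\sigma}$. Thus $R$ is compact on $H^q$.

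We claim that $X_iR$ is also compact on $H^q$. Let $\Delta$ be the Laplace--Beltrami operator, let $\Lambda=(1-\Delta)^{q/2}$, and use the norm $\|\psi\|_q=\|\Lambda\psi\|_0$. The differential operators $B_i=[X_i,\Lambda]$ and $[B_i,X_i]$ have order at most $q$, and $[X_i^2,\Lambda]=2X_iB_i+[B_i,X_i]$. For smooth $\psi$ it follows that
\[
\sum_i\|X_i\Lambda\psi\|_0^2=-\langle\Lambda\Delta_X\psi,\Lambda\psi\rangle
+2\sum_i\langle B_i\psi,X_i\Lambda\psi\rangle-\sum_i\langle[B_i,X_i]\psi,\Lambda\psi\rangle .
\]
Young's inequality and $\Lambda X_i=X_i\Lambda-B_i$ give $\|X_i\psi\|_q^2\le C(\|\Delta_X\psi\|_q+\|\psi\|_q)\|\psi\|_q$. Hence
\[
\|X_iRu\|_q^2\le C'\|u\|_q\|Ru\|_q ,
\]
first for smooth $u$ and then for all $u\in H^q$ by density. The claim follows from the compactness of $R$.

Multiplication by $X_i\theta\in C^q(M)$ is bounded on $H^q$. Therefore
\[
AR=-I+R+\sum_i(X_i\theta)X_iR
\]
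is a Fredholm operator of index zero on $H^q$. If $ARu=0$ and $\psi=Ru$, then
\[
\sum_i\int e^\theta|X_i\psi|^2\,d\vol=-\int e^\theta\psi A\psi\,d\vol=0 .
\]
By Theorem \ref{hor}, $\psi$ is constant, and so is $u$. The range of $AR$ thus has codimension at most one. It is contained in the hyperplane $\{u:\int ue^\theta\,d\vol=0\}$, so it equals this hyperplane. Since $\mu_{J,\beta}$ is proportional to $J^{-2}e^\theta\vol$, the function $J^{-2}(\varphi-\mu_{J,\beta}(\varphi))$ belongs to the range.
\end{proof}

We now prove Lemma \ref{list}. By the Arzel\`a--Ascoli theorem there is a finite set $\mathcal F$ of smooth functions such that every 1-Lipschitz function is, up to an additive constant, uniformly within $\eps/8$ of an element of $\mathcal F$. It suffices to match the integrals of all $\varphi\in\mathcal F$ to within $3\eps/4$.

For fixed $\psi\in C^3(M)$ and $\varphi$, both $L_J\psi\in C(M)$ and $\mu_{J,\beta}(\varphi)$ depend continuously on $J$. Lemma \ref{poisson} and the compactness of $K$ give a finite set $\mathcal G\subset C^3(M)$ such that, for each $J\in K$ and $\varphi\in\mathcal F$, some $\psi\in\mathcal G$ satisfies
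\begin{equation}\label{approx}
\|L_J\psi-\varphi+\mu_{J,\beta}(\varphi)\|_\infty\le\eps/4 .
\end{equation}
For $\tau>0$ define
\[
Q_J\psi\doteq\frac1{2m}\sum_{i=1}^m\sum_\pm\psi\circ\Phi_{Y_i}^{\pm\sqrt{2m\tau}}\circ\Phi_{Z_i}^{m\beta\tau}.
\]
The operator $Q_J$ fixes constants and does not increase the supremum norm. Taylor's formula gives $Q_J\psi=\psi+\tau L_J\psi+O(\tau^{3/2})$, uniformly for $J\in K$ and $\psi\in\mathcal G$. Fix $\tau$ so that the remainder is at most $\tau\eps/4$. For $\psi$ as in (\ref{approx}),
\[
\big\|\varphi-\mu_{J,\beta}(\varphi)-\tau^{-1}(Q_J\psi-\psi)\big\|_\infty\le\eps/2 .
\]
Apply $Q_J^k$ and average over $k=0,\dots,p-1$. The terms in $\psi$ telescope, so
\[
\Big\|\frac1p\sum_{k=0}^{p-1}Q_J^k\varphi-\mu_{J,\beta}(\varphi)\Big\|_\infty
\le\frac\eps2+\frac2{p\tau}\max_{\psi\in\mathcal G}\|\psi\|_\infty .
\]
For large $p$ this is at most $3\eps/4$. Expanding the powers of $Q_J$ gives $\frac1p\sum_kQ_J^k\varphi=\sum_l\lambda_l\,\varphi\circ F^l_J$, where the words $F^l$ and the weights $\lambda_l$ do not depend on $J$ or $\varphi$. \qed

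\section{Proof of Theorems \ref{main} and \ref{periodic}}\label{D}

We treat optimization and sampling together. For a probability measure $\nu$, put
\[
\mathcal E_J(\nu)\doteq\nu(J)-\min J\qquad\text{or}\qquad\mathcal E_J(\nu)\doteq W(\nu,\mu_{J,\beta}),
\]
respectively. In both cases $\mathcal E_J$ is nonnegative and convex. It is bounded and Lipschitz with respect to $W$, uniformly for $J$ in a compact subset of $C^r_+$. The \emph{error} of a curve on an interval is the value of $\mathcal E_J$ at its occupation measure.

\begin{lemma}\label{block}
Let $K\subset C^r_+$ be compact and let $a,\eps>0$. There is a pulse $u:[0,P]\to\R^m$ with $|u|\le a$ and $\int_0^Pu\,dt=0$ such that, for every $J\in K$, every solution of (\ref{loop}) with dither $u$ has error at most $\eps$ on $[0,P]$.
\end{lemma}

\begin{proof}
Consider first $\mathcal E_J=W(\cdot,\mu_{J,\beta})$. Take words $F^l$ and weights $\lambda_l$ from Lemma \ref{list} with accuracy $\eps/3$, and let $F^0$ be the identity. Each $F^l\circ(F^{l-1})^{-1}$ is a word, so it is realizable by Theorem \ref{rev}. By uniform continuity, we can choose pulses $u^1,\dots,u^N$ bounded by $a$ such that, for every $l$, their concatenation up to $u^l$ takes each $x$ to within $\eps/3$ of $F^l_J(x)$, for all $J\in K$. Choose also a pulse $u^0$, bounded by $a$, whose integral is $-\sum_{l\ge1}\int u^l$. Let $S$ be the total duration of $u^0,\dots,u^N$.

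Let $u$ consist of $u^0,u^1,\dots,u^N$ in this order, with a pause of length $\lambda_lS'$ after $u^l$ for each $l\ge1$. During a pause $u=0$ and the state is constant. If $x$ is the state at the end of $u^0$, then the state in the $l$th pause is within $\eps/3$ of $F^l_J(x)$. The error is therefore at most
\[
\frac{2\eps}3+\frac{S}{S+S'}\operatorname{diam}M ,
\]
which is at most $\eps$ for large $S'$.

For the other choice of $\mathcal E_J$, choose $C$ such that every $J\in K$ is $C$-Lipschitz and bounded by $C$. Let $\gamma>0$, and let $b>0$ be a lower bound for the volumes of balls of radius $\gamma/C$. On such a ball around a global minimizer, $J\le\min J+\gamma$. If $J(y)\ge J(z)+\gamma$ and $\beta>0$, the density of $\mu_{J,\beta}$ at $y$ is at most $e^{-\beta\gamma/C^2}$ times its density at $z$. Hence $\mu_{J,\beta}\{J\ge\min J+2\gamma\}\le b^{-1}e^{-\beta\gamma/C^2}$, and
\[
\nu(J)-\min J\le C\,W(\nu,\mu_{J,\beta})+2\gamma+Cb^{-1}e^{-\beta\gamma/C^2}.
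\]
Take $\gamma=\eps/6$ and then $\beta$ so large that the last term is at most $\eps/3$. The first case, with accuracy $\eps/(3C)$, completes the proof.
\end{proof}

\emph{Proof of Theorem \ref{main}.} Let $K_j$ be the closure in $C^r$ of the set of smooth $J$ with $J\ge1/j$ and $\|J\|_{C^{r+1}}\le j$. These sets increase with $j$ and are compact subsets of $C^r_+$. Every smooth positive cost belongs to one of them. Let $u_j$, of duration $P_j$, be the pulse of Lemma \ref{block} for $K_j$, amplitude $a/j$ and accuracy $1/j$.

The dither consists of stages $j=1,2,\dots$. Stage $j$ starts at a time $t_j$ and repeats $u_j$ a number of times $N_j$ with $N_jP_j\ge\max\{1,jP_{j+1}\}$. This dither is smooth, is bounded by $a$, and tends to zero.

Let $J\in K_k$ and let $C$ bound $\mathcal E_J$. Each complete pulse after $t_k$ has error at most $1/k$, whatever the state at its beginning. If $T$ lies in stage $j>k$, the last incomplete pulse has length at most $P_j\le T/(j-1)$. By convexity, the error on $[0,T]$ is at most
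\[
\frac{Ct_k}T+\frac1k+\frac C{j-1}
\]
for every initial state. Let $T\to\infty$ and then $k\to\infty$. \qed

\medskip
\emph{Proof of Theorem \ref{periodic}.} Let $u$ be the $P$-periodic extension of the pulse of Lemma \ref{block} with accuracy $\eps/4$. Let $C>0$ bound $\mathcal E_J$ for $J\in K$. By Lemma \ref{gron} there is $\delta_1>0$ such that a curve has error at most $\eps/2$ on a period $[kP,(k+1)P]$ whenever
\begin{equation}\label{good}
\int_{kP}^{(k+1)P}\|\dot x-f_J(x,u(t))\|\,dt\le\delta_1 .
\end{equation}
Put $\delta=\eps\delta_1/(8CP)$ and $T_0=8CP/\eps$. The Fej\'er means of $u$ converge uniformly to $u$, are bounded by $a$, and have no constant term. Let $v$ be one of them for which $\|f_J(x,v(t))-f_J(x,u(t))\|\le\delta$ for all $J\in K$, $x$ and $t$.

Under (\ref{dist}), the integral of $\|\dot x-f_J(x,u(t))\|$ over $I$ is at most $2\delta T$. The complete periods in $I$ which violate (\ref{good}) have total length at most $2\delta TP/\delta_1=\eps T/(4C)$. The incomplete periods have total length at most $2P\le\eps T/(4C)$. By convexity, the error on $I$ is at most $\eps/2+\eps/4+\eps/4$. \qed

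\section{Proof of Theorem \ref{zero}}\label{E}

The dither alternates between descent and displacement, as in basin hopping \cite{wales}. No acceptance test is needed, because all the fields $Y_i$ and $Z$ vanish at the zeros of $J$. Fields which vanish at the minimum are also used in \cite{gze} to obtain asymptotic stability.

Since the $X_i$ span, $-Z$ is the gradient of $J$ for the Riemannian metric dual to $\sum_iX_i\otimes X_i$. Let $J\in C^r$ be Morse. Then $\Min(J)$ is finite, and every trajectory of $Z$ converges to a critical point. Almost every trajectory converges to a point of $\Min(J)$, since the other stable manifolds have dimension less than $n$.

For $p\in\Min(J)$ and small $c>0$, let $U_p$ be the component of $\{J\le J(p)+c\}$ which contains $p$. It is a compact neighborhood of $p$ which contains no other critical point and shrinks to $p$ as $c\to0$. The field $Z$ points strictly inward on its boundary.

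\begin{lemma}\label{settle}
Let $K\subset C^r$ be a compact set of Morse functions and let $\rho>0$. Then
\[
\lim_{t\to\infty}\ \sup_{J\in K}\ \vol\{x:\ d(\Phi_Z^t(x),\Min(J))>\rho\}=0 .
\]
\end{lemma}

\begin{proof}
Fix $\eta>0$ and $J_0\in K$. Choose the sets $U_p$ for $J_0$ with diameter less than $\rho$. There are a time $t_0$ and a compact set $E$ of volume greater than $1-\eta$ such that $\Phi_Z^{t_0}(E)$ lies in the union of their interiors.

For $J$ near $J_0$ this inclusion persists. Moreover, $Z$ still points inward on $\partial U_p$, and $J>J(p)$ there. Thus each $U_p$ remains forward invariant and contains a local minimizer of $J$. The volume in question is less than $\eta$ for these $J$ and all $t\ge t_0$. A finite cover of $K$ completes the proof.
\end{proof}

A \emph{forward word} is a finite composition of maps $\Phi^s_{\pm Y_i}$ and $\Phi_Z^s$ with $s>0$. It is \emph{rational} if all its times are rational. Its \emph{path} from $x$ is the curve obtained by following these flows in turn.

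\begin{lemma}\label{sync}
Let $J$ be Morse with $\min J=0$, and let $U$ be an open neighborhood of $J^{-1}(0)$. Some rational forward word maps $\Min(J)$ into $U$.
\end{lemma}

\begin{proof}
Let $\Omega$ be the open set of points whose trajectory under $Z$ converges to a zero of $J$. Enumerate $\Min(J)$ as $p_1,p_2,\dots$. Suppose that a forward word $F$ maps $p_1,\dots,p_{k-1}$ into $\Omega$, starting with the empty word for $k=1$. Let $p=\lim_{t\to\infty}\Phi_Z^t(F(p_k))$. If $J(p)=0$, then also $F(p_k)\in\Omega$.

Otherwise, consider the component of $\{J>0\}$ which contains $p$. Since $M$ is connected, its closure contains a zero of $J$, so the component meets $\Omega$. On it the $Y_i$ span the tangent spaces. The orbits of the group generated by their flows are therefore open there, and the component lies in one orbit. Hence some composition $H$ of flows of the $\pm Y_i$ satisfies $H(p)\in\Omega$. As $H$ is continuous and fixes the zeros of $J$, the word $H\circ\Phi_Z^t\circ F$ maps $p_1,\dots,p_k$ into $\Omega$ for large $t$.

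By induction, a forward word maps $\Min(J)$ into $\Omega$. Followed by a long flow of $Z$, it maps $\Min(J)$ into $U$. This is an open condition, so the times can be made rational.
\end{proof}

\emph{Construction of the dither.} Let $K_j$ be the closure in $C^r$ of the set of smooth $J$ with
\[
\min J=0,\qquad\|J\|_{C^{r+1}}\le j,\qquad\|dJ\|+|\det\operatorname{Hess}J|\ge1/j\ \text{ on }M .
\]
These are increasing compact sets of Morse functions, and every cost in Theorem \ref{zero} belongs to one of them. Let $F^1,F^2,\dots$ be a sequence in which every rational forward word occurs infinitely often. Suppose that the dither has been defined on $[0,t_j]$, where $t_1=0$. We make the following choices in order, each uniformly for $J\in K_j$.
\begin{enumerate}
\item By Liouville's formula, there is $C_j$ such that $\vol\{x(0):x(t_j)\in E\}\le C_j\vol(E)$ for all Borel sets $E$.
\item By Lemma \ref{gron}, there is $\rho_j\in(0,1/j]$ such that the paths of $F^j$ from two points at distance at most $\rho_j$ stay within $1/j$ of each other.
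\item By Lemma \ref{settle}, there is $\tau_j>0$ such that
\[
E_j(J)\doteq\{x:\ d(\Phi_Z^{\tau_j}(x),\Min(J))>\rho_j\}
\]
has volume at most $2^{-j}/C_j$.
\item Apply Lemma \ref{track} to each factor of $F^j\circ\Phi_Z^{\tau_j}$, and propagate the errors by Lemma \ref{gron}. This gives a pulse bounded by $a/j$ under which the solution from any state stays within $1/j$ of the path of $F^j\circ\Phi_Z^{\tau_j}$ from that state, and ends within $1/j$ of its end point.
\end{enumerate}
This pulse, followed by a pause of unit length, defines the dither on $[t_j,t_{j+1}]$.

\emph{Convergence.} Fix a smooth Morse function $J$ with $\min J=0$, and write $x_j=x(t_j)$. By items 1 and 3 and the Borel--Cantelli lemma, almost every initial state satisfies $x_j\notin E_j(J)$ for all large $j$. Fix such an initial state, and fix neighborhoods $U_z$ of the zeros $z$ of $J$ as above.

By Lemma \ref{sync}, a rational forward word $F$ maps $\Min(J)$ into the union of the interiors of the $U_z$. There are arbitrarily large $j$ with $F^j=F$. For such $j$, items 2--4 show that $x_{j+1}$ is within $2/j$ of the finite set $F(\Min(J))$. Hence $x_k\in\bigcup_zU_z$ for arbitrarily large $k$.

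Suppose that $x_k\in U_z$ and that $k$ is large. Then $\Phi_Z^{\tau_k}(x_k)$ lies in $U_z$ and is within $\rho_k$ of a local minimizer. This minimizer is $z$, since the others are at positive distance from $U_z$. The path of $F^k$ from $z$ is constant. By item 2, the path of $F^k$ from $\Phi_Z^{\tau_k}(x_k)$ stays within $1/k$ of $z$. By item 4, $d(x_{k+1},z)\le2/k$, and so $x_{k+1}\in U_z$. By induction $x_k\to z$.

Since $z$ is a stable equilibrium of $Z$, the curves $\Phi_Z^s(x_k)$, $0\le s\le\tau_k$, also converge uniformly to $z$. Thus the whole path of $F^k\circ\Phi_Z^{\tau_k}$ from $x_k$ converges uniformly to $z$, and item 4 gives $x(t)\to z$. \qed

\end{document}
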